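\documentclass{llncs}

\usepackage[algo2e,english,boxruled,noline,noend,linesnumbered]{algorithm2e}
\usepackage[english]{babel}
\usepackage{amssymb,latexsym,amsmath}

\newcommand{\cO}{{\cal O}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Randomized $\cO(\log(n+m))$-Competitive Maintenance of Integer
Solutions for Incremental UTVPI Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
Incremental algorithms for unit two-variable-per-inequality (UTVPI)
constraints can certify that an integer solution exists without holding one.
We ask how much an integer solution has to change if one must be held after
every addition of a constraint. For any satisfiable sequence of $m$ UTVPI
constraints on $n$ variables that is fixed in advance, we give a randomized
online algorithm whose expected total $\ell_1$ change is $\cO(\log(n+m))$
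times the distance from the starting point to the nearest final solution.
The factor does not depend on the size of the constants, and it is optimal up
to a constant whenever $m$ is polynomial in $n$ and at least $4n$. For 0/1
variables, and hence for incremental 2-SAT, the optimal randomized factor is
$\Theta(\log n)$ with no dependence on $m$. The algorithm uses polynomially
many operations on real numbers.
\end{abstract}

\section{Introduction}

A unit two-variable-per-inequality (UTVPI) constraint is a bound on one
integer variable, or on the sum or difference of two, such as $x\le 4$,
$x+y\le 1$ or $x-y\le -3$. Constraint solvers and theorem provers meet these
constraints one at a time, and the time needed to process them is well
studied. For $m$ constraints on $n$ variables,
Jaffar~et~al.~\cite{jaffar} and Harvey and Stuckey~\cite{harvey} check
satisfiability in $\cO(n^2)$ time per addition. Lahiri and
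Musuvathi~\cite{lahiri} check a whole system in $\cO(nm)$ time. Schutt and
Stuckey~\cite{schutt} combine their method with that of Cotton and
Maler~\cite{cotton}, and need $\cO(m+n\log n)$ time per addition.

The algorithms of Schutt and Stuckey never hold an integer solution. They keep
a potential function on a graph, which describes a half-integral solution, and
settle integrality by a separate test on parities or bounds. The potential
function can be chosen so that it only decreases. As a result the
half-integral solution is stable: if the variables range over $[0,1]$, each of
them moves by at most 1 in total, however many constraints arrive
(Section~\ref{sec:rational}). Can an \emph{integer} solution be kept as
stable? This matters whenever the solution is in use, as a schedule or a
configuration, while constraints are still arriving.

We measure stability as follows. We start at a point $x^0\in\mathbb{Z}^n$.
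After the $t$-th constraint we must output an integer solution $x^t$ of the
first $t$ constraints, without knowing the later ones. The \emph{cost} is
$\sum_t\|x^t-x^{t-1}\|_1$. With knowledge of the whole sequence the least
possible cost is $\OPT$, the $\ell_1$ distance from $x^0$ to the nearest
integer solution of the final system. A randomized algorithm is
\emph{$\alpha$-competitive} if its expected cost is at most $\alpha\cdot\OPT$
on every satisfiable sequence. Here, and throughout the paper, the sequence
does not depend on the random choices of the algorithm, and constraints are
never removed.

The closest earlier work is by Azar~et~al.~\cite{azar}, who maintain a
2-colouring of a growing bipartite graph. In our terms they treat equations
$x+y=1$ on 0/1 variables. They give a deterministic $\cO(\log n)$-competitive
algorithm, even for weighted variables, and show that no randomized algorithm
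does asymptotically better (see also~\cite{rajaraman}). Their setting has the
special property that a connected system has just two solutions. This is lost
as soon as inequalities are allowed.

Without integrality, our problem is an instance of chasing nested convex
bodies in the $\ell_1$ norm. For general bodies Bubeck~et~al.~\cite{bubeck}
prove that the best ratio lies between $\Omega(\sqrt n)$ and
$\cO(\sqrt n\log n)$, and the upper bound has recently been improved to
$\cO(\sqrt n)$~\cite{optimal}. Bhattacharya~et~al.~\cite{positive} obtain a
logarithmic ratio for packing and covering constraints, but their solutions
are fractional and violate the constraints slightly.
Fluschnik~\cite{fluschnik} studies the offline complexity of 2-SAT with few
changes between stages. We know of no published polylogarithmic ratio for
integer UTVPI constraints, or for 2-SAT.

In this paper we show that, for randomized algorithms, inequalities are no
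harder than the equations of Azar~et~al. We first give an
$\cO(\log k)$-competitive algorithm for clauses with two literals on $k$
Boolean variables (Theorem~\ref{thm:bool}). Then we derive an
$\cO(\log(n+m))$-competitive algorithm for UTVPI constraints with arbitrary
constants (Theorem~\ref{thm:utvpi}). The lower bound $\Omega(\log n)$ already
holds with $m\le 4n$ (Theorem~\ref{thm:lower}). For systems over $[0,1]$ this
answers the question above. The worst-case total change is $\Theta(n)$ for
rational solutions, and $\Theta(n\log n)$ in expectation for integer ones.

The algorithm lets the literals compete, in a random order, for the right to
set the variables that they imply. It draws on three known tools:
autarkies~\cite{even,monien}, exponential clocks~\cite{clocks}, and local
search with prices~\cite{auction} under an entropy potential
(compare~\cite{gupta}). Two further ideas give the sharp bound. The prices
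balance the influence of each literal against that of its negation. And the
competition is updated lazily for each \emph{pair} of literals, so that it need
not be an order at all.

\section{Preliminaries}

We translate the variables so that $x^0=0$. In statements on running time we
count arithmetic on real numbers, rounding, $\exp$, $\ln$, and drawing an
exponential random variable as single operations. We often use that if
$\tau_1,\tau_2,\ldots$ are independent and exponentially distributed with rates
$g_1,g_2,\ldots$, then $\tau_i$ is the smallest with probability
$g_i/\sum_j g_j$.

\subsection{UTVPI constraints}

We write UTVPI constraints as $ax_i+bx_j\le d$ with $i\ne j$, $a\in\{-1,1\}$,
$b\in\{-1,0,1\}$ and $d\in\mathbb{Z}$. Solutions are integral unless we say
otherwise. Satisfiability can be tested in polynomial time~\cite{lahiri}. So a
solution in a given box can be found in polynomial time, if there is one, by
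binary search on one variable after another.

The \emph{constraint graph}~\cite{lahiri,schutt} has vertices $x_i^+$ and
$x_i^-$ for each variable. A constraint with $b\ne0$ contributes the edges
$x_j^{-b}\to x_i^{a}$ and $x_i^{-a}\to x_j^{b}$ of weight $d$. A constraint
$ax_i\le d$ contributes the edge $x_i^{-a}\to x_i^{a}$ of weight $2d$. A
function $\pi$ on the vertices is a \emph{valid potential function} if
$\pi(v)\le\pi(u)+d$ for each edge $u\to v$ of weight $d$. In that case
\begin{equation}\label{eq:half}
x_i=\bigl(\pi(x_i^+)-\pi(x_i^-)\bigr)/2
\end{equation}
is a rational solution, as one sees by adding the inequalities for the edges
of a constraint.

\subsection{Clauses}

In the \emph{Boolean problem} there are $k\ge2$ variables, all false at the
start. Each \emph{round} adds a set of clauses with at most two literals, and
the formula stays satisfiable. After each round we output a satisfying
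assignment. The cost is the total number of flips, and $\OPT$ is the least
number of true variables in a solution of the final formula. We ignore rounds
that add no new clause, so there are at most $3k^2$ rounds.

We identify a variable $v$ with its positive literal, and write $\bar r$ for
the negation of a literal $r$. A clause $a\vee b$, where possibly $a=b$, gives
the edges $\bar a\to b$ and $\bar b\to a$ of the \emph{implication graph}. For
a literal $a$, let $A(a)$ be the set of literals from which $a$ can be reached,
including $a$ itself. For a variable $v$, let $A_v=A(v)\cup A(\bar v)$. These
sets only grow.

A literal $r$ has \emph{failed} if $r\in A(\bar r)$. A failed literal is false
in every solution, so $r$ and $\bar r$ never both fail. Every literal in
$A(v)\cap A(\bar v)$ has failed, since a path from $r$ to $\bar v$ gives a path
from $v$ to $\bar r$.

An \emph{autarky} is a set of literals that is closed under following edges and
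contains no complementary pair. It \emph{decides} the variables whose literals
occur in it. The true literals of a solution form an autarky that decides
everything. The following property of autarkies is standard.

\begin{lemma}\label{lem:autarky}
Let $U_1,U_2,\ldots$ be autarkies that between them decide all variables. Give
each variable the value that it has in the first $U_j$ deciding it. The result
satisfies the formula.
\end{lemma}

\begin{proof}
Let $a\to b$ be an edge, where $a$ is made true by $U_j$. Then $b\in U_j$. If
$b$ is false, then $\bar b\in U_i$ for some $i<j$. The edge $\bar b\to\bar a$
gives $\bar a\in U_i$, contrary to the choice of $j$. \hfill $\Box$
\end{proof}

\section{Rational and Integer Solutions}\label{sec:rational}

We begin with the stability of the solution described by a potential function.

\begin{lemma}\label{lem:rational}
Let $x^*$ be any rational solution of the final system. A rational solution can
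be maintained online so that each variable moves by at most $\|x^*\|_\infty$ in
total.
\end{lemma}

\begin{proof}
Let $\pi(v)$ be the least weight of a path ending in $v$, where the empty path
is allowed. This is the greatest valid potential function with $\pi\le0$, and
it only decreases as edges are added. The function
$\pi^*(x_i^\pm)=\pm x_i^*-\|x^*\|_\infty$ is valid and non-positive at all
times, so $\pi\ge\pi^*$. Hence the value~(\ref{eq:half}) moves in total by at
most $-(\pi^*(x_i^+)+\pi^*(x_i^-))/2=\|x^*\|_\infty$. \hfill $\Box$
\end{proof}

For integer solutions the obvious strategy is to move to a nearest solution
whenever the current one is violated. This can be very expensive.

\begin{example}
Take 0/1 variables $p_j,q_j,w_j$ for $1\le j\le h$, with $p_j=q_j$. The
constraints come in $h$ stages. Stage $j$ adds, for $i=1,\ldots,h$, the
constraint $p_j+w_i\ge1$ if $j$ is odd and $p_j-w_i\ge0$ if $j$ is even. It
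ends by adding $p_j\ge1$. Flipping $w_i$ costs 1 while flipping $p_j$ and
$q_j$ costs 2, so the strategy flips every $w_i$ in every stage. Its cost
exceeds $h^2$, although $\OPT=2h$. \hfill $\Box$
\end{example}

No strategy can match Lemma~\ref{lem:rational} over the integers. The next
result is the lower bound of Azar~et~al.~\cite{azar}, put in terms of UTVPI
constraints. We include the short proof.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be a power of two. For every randomized online algorithm there is a
satisfiable sequence of at most $4n$ UTVPI constraints, beginning with the
bounds $0\le x_i\le1$, for which $\OPT\le n/2$ and the expected cost is at
least $\frac14 n\log_2 n$.
\end{theorem}

\begin{proof}
Start with $n$ blocks of one variable each. For $s=1,2,4,\ldots,n/2$, pair up
the blocks of size $s$. Merge each pair by taking a variable $x_i$ from one
block and $x_j$ from the other, and adding either $x_i-x_j=0$ or $x_i+x_j=1$,
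as two inequalities, according to a fair coin. Each block always has exactly
two solutions, which are complementary. This shows $\OPT\le n/2$.

With probability $1/2$ the current solution violates the new equation, and then
a whole block of size $s$ must be flipped. So each of the $\log_2n$ values of
$s$ contributes at least $\frac{n}{2s}\cdot\frac s2=\frac n4$ to the expected
cost. Some outcome of the coins gives at least the average.
\hfill $\Box$
\end{proof}

\section{Incremental Prices}\label{sec:prices}

We turn to the Boolean problem. Our plan is that each variable $v$ picks a
random literal from $A_v$, and takes the value implied by that literal. A
uniform choice is too costly, because a single literal may take over many
variables and then fail. In this section we compute \emph{prices} $y_r$ such
that picking $r$ with probability roughly proportional to $e^{y_r}$ gives
distributions that change little. The computation is deterministic. The next
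section turns the prices into solutions.

Fix the integers
\[
\lambda=\lceil 8\ln 2k\rceil \qquad\text{and}\qquad
N=40k\lceil e^{2\lambda}\rceil\enspace.
\]
Both are polynomially bounded in $k$. Variables place \emph{tokens} on
literals, and the \emph{load} $L(r)$ is the number of tokens on $r$. At the
start there are none. If $r$ has failed, then $y_r=-\lambda$ and
$y_{\bar r}=\lambda$. If neither $r$ nor $\bar r$ has failed, then $y_r$ is the
point of $[-\lambda,\lambda]$ nearest to
\[
\bigl(L(\bar r)-L(r)\bigr)/64\enspace.
\]
Thus $y_{\bar r}=-y_r$, and a literal that carries more tokens than its
negation becomes less attractive.

Every variable is \emph{inactive} at first. An inactive variable $v$ places
\emph{fixed} tokens on attractive literals that would make it true. After $4N$
of these it becomes \emph{active} for good, and receives $N$ \emph{movable}
tokens. We write $c_v(r)$ for the number of movable tokens of $v$ on $r$, and
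$f_v(r)=c_v(r)/N$. So $f_v$ is a probability distribution supported in $A_v$.
Algorithm~\ref{alg:price} gives the rules. The prices always refer to the
current loads.

\begin{algorithm2e}[htb]
\caption{\textsc{Price}}\label{alg:price}
\KwIn{the formula including the new clauses, and the tokens left by the
previous round.}
\KwOut{the new tokens and prices.}
compute the sets $A(a)$ and the failed literals\;
\While{one of the following steps applies}{
\emph{Deposit.} If $v$ is inactive, $r\in A(v)$ and $y_r\ge-\lambda/4$, put a
fixed token of $v$ on $r$. If this is the $4N$-th fixed token of $v$, make $v$
active and put $N/2$ movable tokens of $v$ on each of $v$ and $\bar v$\;
\emph{Move.} If $v$ is active, $r,s\in A_v$ and
$c_v(s)e^{-y_s}\ge e^{1/16}(c_v(r)+1)e^{-y_r}$, move a movable token of $v$
from $s$ to $r$\;
}
\end{algorithm2e}

\begin{lemma}\label{lem:moves}
Over all rounds, \textsc{Price} makes polynomially many steps. At most
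$16\,\OPT+2$ variables become active, and the moves change the distributions
$f_v$ by at most $64\lambda(8\,\OPT+1)$ in total $\ell_1$ norm.
\end{lemma}

\begin{proof}
Let $Y$ be the set of vectors $y'$, indexed by the literals, with
$y'_{\bar r}=-y'_r\in[-\lambda,\lambda]$ for all $r$ and $y'_r=-\lambda$ for
all failed $r$. Define
\[
Q=\min_{y'\in Y}\ \sum_v\Bigl(\bigl(L(v)-L(\bar v)\bigr)\,y'_v
+32\,(y'_v)^2\Bigr)\enspace.
\]
The minimum is taken separately for each variable, and it is attained at the
current prices $y$. By strong convexity, the term of $v$ at any allowed $y'_v$
exceeds its minimum by at least $32(y'_v-y_v)^2$. Suppose that
$L(v)-L(\bar v)$ changes by $\delta$. Then the minimum of that term changes by
at least
\begin{equation}\label{eq:smooth}
\min_{y'_v\in\mathbb{R}}\bigl(\delta y'_v+32(y'_v-y_v)^2\bigr)
=\delta y_v-\delta^2/128\enspace.
\end{equation}
Let $P$ be the number of fixed tokens, and consider
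\[
F=Q+\frac\lambda2\,P+\sum_{v\text{ active}}\ln\frac{N!}{\prod_r c_v(r)!}
\enspace.
\]
At the start $F=0$. We check that $F$ never decreases.
\begin{itemize}
\item New clauses can only shrink $Y$, which does not decrease $Q$.
\item By~(\ref{eq:smooth}), a fixed token placed on $r$ raises $F$ by at least
$y_r-1/128+\lambda/2\ge\lambda/8$.
\item Activating $v$ leaves $L(v)-L(\bar v)$ unchanged, and adds a non-negative
term to $F$.
\item A move from $s$ to $r$ changes the load differences by at most 2 in
total. By~(\ref{eq:smooth}) it raises $Q$ by at least $y_r-y_s-1/32$. It raises
the last sum in $F$ by $\ln\bigl(c_v(s)/(c_v(r)+1)\bigr)$. By the condition for
a move, $F$ rises by at least $1/16-1/32=1/32$.
\end{itemize}

To bound $F$ from above, take a solution $x^*$ of the final formula with $\OPT$
true variables. Put $y^*_r=\lambda$ if $r$ is true in $x^*$, and
$y^*_r=-\lambda$ otherwise. Then $y^*\in Y$ at all times, so
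\[
Q\le 32k\lambda^2+\sum_r L(r)\,y^*_r\enspace.
\]
We now charge each token to the variable that owns it. The movable tokens of an
active variable contribute at most $N\lambda$ to this bound. Its term in the
last sum of $F$ is at most $N\ln 2k\le N\lambda$. A fixed token on $r$
contributes $y^*_r+\lambda/2$.

If $v$ is false in $x^*$, then so is every literal of $A(v)$, and each fixed
token of $v$ contributes $-\lambda/2$. The total for $v$ is then at most 0,
since an active variable has $4N$ fixed tokens. If $v$ is true in $x^*$, its
total is at most $4N\cdot\frac32\lambda+2N\lambda=8N\lambda$. As
$N\ge32k\lambda$, we obtain
\[
F\le N\lambda\,(8\,\OPT+1)\enspace.
\]
Every step raises $F$ by at least $1/32$, so the number of steps is polynomial.
The deposits of an active variable raised $F$ by at least $N\lambda/2$, which
bounds the number of active variables. There are at most
$32N\lambda(8\,\OPT+1)$ moves, and each changes one distribution by $2/N$.
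\hfill $\Box$
\end{proof}

When no step applies, the distributions agree with the prices up to a constant
factor.

\begin{lemma}\label{lem:rest}
The following hold whenever \textsc{Price} returns.
\begin{enumerate}
\item[(a)] If $v$ is inactive, then $y_r<-\lambda/4$ for all $r\in A(v)$, and
$y_{\bar v}>\lambda/4$.
\item[(b)] If $v$ is active, then $f_v$ is positive on $A_v$, and for all
$r,s\in A_v$
\[
\Bigl|\,\ln\frac{f_v(r)}{f_v(s)}-(y_r-y_s)\Bigr|\le\frac18\enspace.
\]
\item[(c)] If $v$ is active, the failed literals have total mass at most
$k^{-3}$ under $f_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because no deposit applies and $v\in A(v)$. Since no move
applies, for all $r,s\in A_v$ we have
\begin{equation}\label{eq:rest}
c_v(s)<e^{1/16}\,e^{y_s-y_r}\,(c_v(r)+1)\enspace.
\end{equation}
Some $s$ has $c_v(s)\ge N/(2k)\ge20e^{2\lambda}$. With this $s$,
(\ref{eq:rest}) gives $c_v(r)\ge18$, and so $c_v(r)+1\le e^{1/16}c_v(r)$, for
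every $r\in A_v$. Substituting this in~(\ref{eq:rest}) proves (b). For (c), one
of $v,\bar v$ has a non-negative price. Comparing with it by (b), a failed
literal has mass at most $e^{1/8-\lambda}$. There are at most $2k$ literals,
and $e^{-\lambda}\le(2k)^{-8}$. \hfill $\Box$
\end{proof}

\section{Incremental Boolean Solutions}\label{sec:bool}

The variables cannot sample independently from their distributions, since their
choices must be consistent. A common random order of the literals, biased by
the prices, would be consistent. But it would react to every small oscillation
of the prices, and Lemma~\ref{lem:moves} does not bound those. We therefore
keep a lazy copy of each price \emph{difference}.

For all literals $r,s$ we store a number $X_{rs}=-X_{sr}$, which is 0 at the
start. At the end of a round we \emph{reset} the pair $\{r,s\}$, by setting
$X_{rs}=y_r-y_s$, if $X_{rs}$ differs from this value by more than $1/2$.
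Together with Lemma~\ref{lem:rest}(b) this gives, for active $v$ and
$r,s\in A_v$,
\begin{equation}\label{eq:factor2}
\frac12\cdot\frac{f_v(r)}{f_v(s)}\ \le\ e^{X_{rs}}\ \le\
2\cdot\frac{f_v(r)}{f_v(s)}\enspace,
\end{equation}
because $e^{5/8}<2$.

\begin{definition}
A \emph{layer} consists of independent exponential random variables $\xi_r$ of
rate 1, one for each literal. In the layer, $r$ \emph{beats} $s$ if
$\xi_r<e^{X_{rs}}\xi_s$. A literal $a$ is \emph{chosen} if some $r\in A(a)$
beats every literal of $A(\bar a)$. Such an $r$ is a \emph{witness} for $a$.
\end{definition}

\begin{lemma}\label{lem:chosen}
The literals chosen in a layer form an autarky.
\end{lemma}

\begin{proof}
If $a\to b$ is an edge, then $A(a)\subseteq A(b)$ and
$A(\bar b)\subseteq A(\bar a)$, so a witness for $a$ is a witness for $b$.
Witnesses for $a$ and for $\bar a$ would beat each other. This is impossible,
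even if they are equal, because $X_{rs}=-X_{sr}$. \hfill $\Box$
\end{proof}

The relation ``beats'' may have cycles, so a layer can leave variables
undecided. Algorithm~\ref{alg:bool} passes these on to further layers. It uses
$\lambda$ independent layers, which are drawn once, before the first round. The
prices, the distributions $f_v$ and the numbers $X_{rs}$ depend only on the
clauses, and not on the layers.

\begin{algorithm2e}[htb]
\caption{\textsc{Assign}}\label{alg:bool}
\KwIn{the formula including the new clauses, and the state left by the previous
round.}
\KwOut{a satisfying assignment.}
run \textsc{Price}\;
reset every pair $\{r,s\}$ with $|X_{rs}-(y_r-y_s)|>1/2$\;
\lIf{the all-false assignment is a solution}{\Return{that assignment}}
\nllabel{line:zero}
\lFor{$j=1,\ldots,\lambda$}{$U_j$ := the literals chosen in layer $j$}
$U_{\lambda+1}$ := the true literals of any solution\;
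\Return{the assignment obtained from $U_1,\ldots,U_{\lambda+1}$ by
Lemma~\ref{lem:autarky}}
\end{algorithm2e}

Three lemmas lead to the bound on the cost. The first says that a layer has a
fair chance of deciding a variable. If $v$ is active, put
$\tau_r=\xi_r/f_v(r)$ for $r\in A_v$. By~(\ref{eq:factor2}),
\begin{equation}\label{eq:beats}
\text{if $r$ beats $s$, then $\tau_r\le2\tau_s$;}\qquad
\text{if $r$ does not beat $s$, then $\tau_s\le2\tau_r$.}
\end{equation}

\begin{lemma}\label{lem:decide}
At the end of any round, a given layer decides an active variable with
probability at least $1/3$. For an inactive variable $v$ it chooses $\bar v$
with probability at least $1-k^{-3}$.
\end{lemma}

\begin{proof}
Let $v$ be active, and let $r\in A_v$ be a literal that has not failed. Then
$r$ lies in just one of $A(v)$ and $A(\bar v)$. If $2\tau_r<\tau_s$ for all
other $s\in A_v$, then $r$ is a witness by~(\ref{eq:beats}). This event has
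probability
\[
\frac{f_v(r)}{f_v(r)+2(1-f_v(r))}\ \ge\ \frac{f_v(r)}2\enspace.
\]
These events are disjoint for different $r$. By Lemma~\ref{lem:rest}(c) their
probabilities add up to at least $(1-k^{-3})/2\ge1/3$.

Let $v$ be inactive and $r\in A(v)$. By Lemma~\ref{lem:rest}(a), $r\ne\bar v$
and $X_{\bar vr}\ge(\lambda-1)/2$. So $\bar v$ fails to beat $r$ with
probability $1/(1+e^{X_{\bar vr}})\le e^{1/2}(2k)^{-4}$. A union bound over $r$
shows that $\bar v$ is its own witness with the stated probability.
\hfill $\Box$
\end{proof}

The \emph{status} of $v$ in a layer records whether $v$ is chosen, $\bar v$ is
chosen, or neither. Consider a round before which $v$ is already active. Let
$f$ and $f'$ be the distribution $f_v$ before and after the round. Define
\[
\mathit{mov}=\|f-f'\|_1\qquad\text{and}\qquad
\mathit{res}=\sum_{\{r,s\}\text{ reset in the round}}f'(r)f'(s)\enspace.
\]

\begin{lemma}\label{lem:status}
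In a given layer, the round changes the status of $v$ with probability
$\cO(\mathit{mov}+\mathit{res}+k^{-3})$.
\end{lemma}

\begin{proof}
Let $B$ be the set $A_v$ after the round. For $r\in B$ put
$g_r=\max\{f(r),f'(r)\}$, and let $G=\sum_r g_r\ge1$. Call $r\in B$
\emph{stable} if it has not failed by the end of the round and
$\min\{f(r),f'(r)\}\ge g_r/2$. A stable literal belongs to $A_v$ at both times.
It lies in just one of $A(v)$ and $A(\bar v)$, and in the same one at both
times. An unstable literal has $g_r\le2|f(r)-f'(r)|$, or else it has failed and
$g_r\le2f'(r)$. So by Lemma~\ref{lem:rest}(c),
\begin{equation}\label{eq:unstable}
\sum_{r\text{ unstable}}g_r\le2\,\mathit{mov}+2k^{-3}\enspace.
\end{equation}
Put $\theta_r=\xi_r/g_r$ and $\mu=\min_{r\in B}\theta_r$, and let
$C=\{r\in B\mid\theta_r\le32\mu\}$.

\emph{Claim.} If all literals of $C$ are stable, and no pair within $C$ is
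reset, then the status of $v$ does not change.

Let $a\in\{v,\bar v\}$ be chosen at one of the two times. We show that it is
chosen at the other. Write $\tau$ and $\tau^\circ$ for the values
$\xi_r/f_v(r)$ at the former and at the latter time respectively. Wherever they
are defined, both are at least $\theta_r$, and for stable $r$ both are at most
$2\theta_r$.

Let $u$ minimize $\tau$. The literal attaining $\mu$ is stable, so
$\tau_u\le2\mu$. We first find a witness $r$ for $a$ with $\tau_r\le8\mu$. If
$u$ is a witness, take $r=u$. Otherwise either $u\in A(\bar a)$, or $u$ fails
to beat some literal of $A(\bar a)$. In both cases some $s\in A(\bar a)$ has
$\tau_s\le2\tau_u$, by~(\ref{eq:beats}). Any witness $r$ beats $s$, and hence
$\tau_r\le4\tau_u\le8\mu$.

It follows that $r\in C$. So $r$ is stable, it lies in $A(a)$ at the other
time too, and $\tau^\circ_r\le16\mu$. Suppose that at the other time $r$ does
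not beat some $s\in A(\bar a)$. Then $\theta_s\le\tau^\circ_s\le32\mu$
by~(\ref{eq:beats}), so $s\in C$. Thus $s$ lies in $A(\bar a)$ at both times,
and $X_{rs}$ is the same at both times. Then $r$ never beats $s$, although it
is a witness at one of the times. This contradiction proves the claim.

It remains to bound the probability that the hypothesis of the claim fails. The
$\theta_r$ are independent and exponential with rates $g_r$. For a single
literal,
\[
\Pr[r\in C]=\frac{g_r}{g_r+(G-g_r)/32}\le32\,g_r\enspace.
\]
Now let $r\ne s$. If $r,s\in C$ and $\theta_r\le\theta_s$, then
$\theta_s\le32\theta_r$, and $\theta_u\ge\theta_r/32$ for all other $u$.
Integrating over the value $t$ of $\theta_r$, this has probability at most
\[
\int_0^\infty g_re^{-g_rt}\cdot32\,g_s\,t\,e^{-g_st}\cdot
e^{-(G-g_r-g_s)t/32}\,dt
\le32\,g_rg_s\int_0^\infty t\,e^{-Gt/32}\,dt\le32^3g_rg_s\enspace.
\]
So $\Pr[r,s\in C]\le2\cdot32^3g_rg_s$, and for stable literals
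$g_rg_s\le4f'(r)f'(s)$. The lemma follows from~(\ref{eq:unstable}) and a union
bound over the unstable literals and the reset pairs of stable literals.
\hfill $\Box$
\end{proof}

The third lemma is the reason for being lazy on pairs. A reset that matters to
$v$ can be charged to the movement of the tokens of $v$.

\begin{lemma}\label{lem:reset}
For each active variable $v$, summing over the rounds after the one that
activates it,
\[
\sum\mathit{res}\le2+16\sum\mathit{mov}\enspace.
\]
\end{lemma}

\begin{proof}
For $p,q>0$ and a real $\chi$ let
$\psi(p,q,\chi)=pq\min\{1,|\ln(p/q)-\chi|\}$, and let $\psi=0$ if $pq=0$. This
function is continuous. It is $2q$-Lipschitz in $p$ and $2p$-Lipschitz in $q$.
Summing over unordered pairs of distinct literals, define
\[
\Theta(f,X)=\sum_{\{r,s\}}\psi\bigl(f(r),f(s),X_{rs}\bigr)\in[0,1/2]\enspace.
\]
Let a round take $(f,X)$ to $(f',X')$. The term of $\{r,s\}$ in
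$\Theta(f',X)-\Theta(f,X)$ is at most
\[
2\bigl(f(s)+f'(s)\bigr)\,|f(r)-f'(r)|+2\bigl(f(r)+f'(r)\bigr)\,|f(s)-f'(s)|
\enspace,
\]
so $\Theta(f',X)\le\Theta(f,X)+4\,\mathit{mov}$.

Next let $\{r,s\}$ be reset, with $f'(r)f'(s)>0$. By
Lemma~\ref{lem:rest}(b), $\ln(f'(r)/f'(s))$ is more than $3/8$ away from
$X_{rs}$ and at most $1/8$ away from $X'_{rs}$. Hence
$\Theta(f',X')\le\Theta(f',X)-\mathit{res}/4$. Add these two inequalities over
all the rounds. \hfill $\Box$
\end{proof}

\begin{theorem}\label{thm:bool}
Algorithm~\ref{alg:bool} (\textsc{Assign}) outputs a satisfying assignment
after every round and uses polynomially many operations. On any fixed
satisfiable sequence of clauses with at most two literals, its expected number
of flips is $\cO(\OPT\log k)$.
\end{theorem}

\begin{proof}
The output is a solution by Lemmas~\ref{lem:autarky} and~\ref{lem:chosen}, and
the bound on the operations follows from Lemma~\ref{lem:moves}. If $\OPT=0$
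nothing is ever flipped, so assume $\OPT\ge1$. The test for the all-false
assignment replaces an initial segment of the outputs by the starting point. By
the triangle inequality this does not increase the cost, so we may analyse the
algorithm without the test.

There are at most $3k^3$ pairs of a variable $v$ and a round. We bound the
probability that $v$ is flipped in the round, in three cases.

Suppose that $v$ is inactive after the round. A flip requires $v$ to be true
before or after it. By Lemma~\ref{lem:decide} for the first layer, this has
probability at most $2k^{-3}$. These pairs contribute $\cO(1)$ in total.

Suppose that $v$ is activated in the round. By Lemma~\ref{lem:moves} there are
$\cO(\OPT)$ such pairs.

Suppose that $v$ is active before the round. If $v$ is flipped, then either no
layer decided $v$ before the round, or there is a layer $j$ in which the status
of $v$ changes while layers $1,\ldots,j-1$ did not decide $v$ before the round.
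The layers are independent. By Lemmas~\ref{lem:decide} and~\ref{lem:status},
the probability of a flip is at most
\[
(2/3)^\lambda+\sum_{j\ge1}(2/3)^{j-1}\,
\cO(\mathit{mov}+\mathit{res}+k^{-3})
=\cO(\mathit{mov}+\mathit{res}+k^{-3})\enspace,
\]
since $(2/3)^\lambda\le k^{-3}$. The terms $k^{-3}$ add up to $\cO(1)$. By
Lemma~\ref{lem:moves} the terms $\mathit{mov}$ add up to $\cO(\lambda\,\OPT)$
over all variables and rounds. So do the terms $\mathit{res}$, by
Lemma~\ref{lem:reset} and the bound on the number of active variables. As
$\lambda=\cO(\log k)$, the theorem follows. \hfill $\Box$
\end{proof}

\section{Incremental UTVPI Solutions}\label{sec:utvpi}

Integer variables with bounded ranges reduce to Boolean ones by the usual
threshold encoding (see e.g.~\cite{hochbaum}). This step does not need unit
coefficients.

\begin{corollary}\label{cor:box}
Let $n$ integer variables be restricted to $[-D,D]$, where $D\ge1$ is an
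integer, and let linear inequalities on at most two variables be added, singly
or in batches. There is a randomized $\cO(\log(2nD))$-competitive algorithm. Its
number of operations is polynomial in $n$, $D$ and the length of the input.
\end{corollary}

\begin{proof}
Introduce a Boolean variable for each statement $x_i\ge h$ with $-D<h\le D$,
and clauses saying that $x_i\ge h+1$ implies $x_i\ge h$. Negate variables where
necessary so that $x=0$ is the all-false assignment. Hamming distance between
solutions is then $\ell_1$ distance. Every bound on a single $x_i$ is a literal
or a constant. The constraint $ax_i+bx_j\le d$ is equivalent to the clauses
$(ax_i\ge h)\Rightarrow(bx_j\le d-h)$, where $h$ runs over the possible values
of $ax_i$. Apply Theorem~\ref{thm:bool} with $k=2nD$. \hfill $\Box$
\end{proof}

For $D=1$ this matches Theorem~\ref{thm:lower}, and it bounds the expected cost
on 0/1 systems by $\cO(n\log n)$.

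To handle large constants we run this algorithm on a coarse grid. We need that
an approximate solution of a UTVPI system lies close to an exact one.

\begin{lemma}\label{lem:prox}
Let $\phi$ be a satisfiable set of UTVPI constraints and $\delta\ge0$ an
integer. If $x'\in\mathbb{Z}^n$ violates no constraint by more than $\delta$,
then $\phi$ has a solution $x$ with $\|x-x'\|_\infty\le n\delta$.
\end{lemma}

\begin{proof}
Translate so that $x'=0$. Every right-hand side is then at least $-\delta$. Let
$x$ be a solution of least $\ell_1$ norm, and suppose $\|x\|_\infty>n\delta$.
Among the numbers $0,|x_1|,\ldots,|x_n|$, in sorted order, there are
neighbours $\alpha<\beta$ with $\beta-\alpha\ge\delta+1$. Move each coordinate
of absolute value at least $\beta$ one unit towards 0.

The left-hand side of a constraint increases only if one of its terms was at
most $-\beta$ and the other was less than $\beta$. After the move these terms
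are at most $1-\beta$ and $\alpha$, so their sum is at most $-\delta$. We have
found a solution of smaller norm, a contradiction. \hfill $\Box$
\end{proof}

Algorithm~\ref{alg:utvpi} works in \emph{phases}. The parameter $R$ estimates
the size of the solutions, and $M$ the number of constraints. Neither has to be
known in advance.

\begin{algorithm2e}[htb]
\caption{\textsc{Solve}}\label{alg:utvpi}
\KwIn{the satisfiable set $\phi$ of the $t$ UTVPI constraints received so far.}
\KwOut{an integer solution of $\phi$.}
\lIf{$0$ is a solution of $\phi$}{\Return{$0$}}
$R$ := the least of $1,2n,(2n)^2,(2n)^3,\ldots$ such that $\phi$ has a solution
in $[-R,R]^n$\;
$M$ := the least of $2n,(2n)^2,(2n)^4,(2n)^8,\ldots$ that is at least $t$\;
\If{there is no current phase, or $(R,M)$ has changed}{
$\Delta$ := $\max\{1,\lfloor R/(n^3M)\rfloor\}$, \ $D$ :=
$\lceil nR/\Delta\rceil$\;
begin a new phase, with a new copy of the algorithm of
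Corollary~\ref{cor:box} for variables $z\in[-D,D]^n$, starting at $z=0$\;
}
for each constraint $ax_i+bx_j\le d$ of $\phi$ not yet passed to the current
copy, pass it $az_i+bz_j\le\lfloor(d+2\Delta-2)/\Delta\rfloor$\;
$z$ := the solution output by the current copy\;
\Return{a solution $x$ of $\phi$ with
$\|x-\Delta z\|_\infty\le n(2\Delta-2)$}
\end{algorithm2e}

\begin{theorem}\label{thm:utvpi}
On any fixed satisfiable sequence of $m$ UTVPI constraints on $n$ variables,
Algorithm~\ref{alg:utvpi} (\textsc{Solve}) outputs an integer solution after
every addition, and its expected cost is $\cO(\OPT\log(n+m))$. Its number of
operations is polynomial in $n$ and the length of the input.
\end{theorem}

\begin{proof}
The phases depend only on the constraints. Fix a phase. Let $x^*$ be a solution
of least $\ell_1$ norm of the system at the end of the phase, and let
$o=\|x^*\|_1\le\OPT$. Since 0 is not a solution, the choice of $R$ gives
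\begin{equation}\label{eq:R}
R/(2n)<o\le nR\enspace.
\end{equation}
Let $z^*$ be $x^*/\Delta$ with each coordinate rounded towards 0. Then
$|\Delta z^*_i-x^*_i|\le\Delta-1$, so $z^*$ satisfies every constraint passed
to the copy. Also $\|z^*\|_1\le o/\Delta\le D$. The copy therefore receives a
satisfiable sequence. For each of its outputs $z$, the point $\Delta z$
violates no constraint of $\phi$ by more than $2\Delta-2$. By
Lemma~\ref{lem:prox} the solution required in the last line exists.

We have $D\le2n^4M$ and $M\ge2n$. By Corollary~\ref{cor:box}, the expected
total movement of $\Delta z$ in the phase is $\cO(o\log M)$. In each of the at
most $M$ steps of the phase, $x$ moves by at most
$2n^2(2\Delta-2)\le4R/(nM)$ more than $\Delta z$ does. By~(\ref{eq:R}) this
adds less than $8o$. So the expected cost of the phase, counted as if it
started from 0, is $\cO(o\log M)$. Passing through 0 between phases at most
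doubles the total.

Now fix $M$, and let the phases with this $M$ have parameters
$R_1<\cdots<R_h$ and values $o_1,\ldots,o_h$. By~(\ref{eq:R}) we have
$o_i\le nR_i\le R_{i+1}/2$ for $i<h$, and $R_{h-1}\le R_h/(2n)<\OPT$ if
$h\ge2$. The $R_i$ grow geometrically, so $o_1+\cdots+o_{h-2}\le\OPT$ and
$o_1+\cdots+o_h\le3\,\OPT$. The values of $\log M$ also grow geometrically, and
$M\le\max\{2n,m\}^2$. Summing over $M$ gives the bound on the cost.

Finally, $D$ is polynomial in $n$ and $m$. Lemma~\ref{lem:prox} with $x'=0$
shows that $\log R$ is polynomial in $n$ and the length of the input. Hence $R$
and $x$ can be found with polynomially many satisfiability tests.
\hfill $\Box$
\end{proof}

\section{Conclusion}

An integer solution of a growing UTVPI system can be maintained with expected
total change within a factor $\cO(\log(n+m))$ of the optimum, provided that the
constraints do not depend on the random choices. This is the best possible
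order for sequences of polynomial length. For 0/1 variables and for 2-SAT, the
best randomized ratio is $\Theta(\log n)$ for sequences of any length.

The results concern the amount of change. The running time is a polynomial of
high degree, and we have not implemented the algorithms. It remains open
whether the same stability can be had at a cost per addition close to the
$\cO(m+n\log n)$ of Schutt and Stuckey. We also leave open whether a
deterministic algorithm can achieve a logarithmic ratio, which would allow each
constraint to depend on the previous solution, and whether $m$ can be removed
from the bound of Theorem~\ref{thm:utvpi}.

\begin{thebibliography}{99}

\bibitem{azar}
Y.~Azar, C.~Machluf, B.~Patt-Shamir, and N.~Touitou.
Competitive vertex recoloring.
\emph{Algorithmica}, 85:2001--2027, 2023.

\bibitem{auction}
D.~P. Bertsekas.
The auction algorithm: a distributed relaxation method for the assignment
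problem.
\emph{Annals of Operations Research}, 14:105--123, 1988.

\bibitem{positive}
S.~Bhattacharya, N.~Buchbinder, R.~Levin, and T.~Saranurak.
Chasing positive bodies.
In \emph{FOCS}, 2023. arXiv:2304.01889.

\bibitem{bubeck}
S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke.
Chasing nested convex bodies nearly optimally.
In \emph{SODA}, 2020. arXiv:1811.00999.

\bibitem{clocks}
N.~Buchbinder, J.~Naor, and R.~Schwartz.
Simplex partitioning via exponential clocks and the multiway cut problem.
In \emph{STOC}, 2013.

\bibitem{optimal}
Chasing nested convex bodies optimally.
Preprint, arXiv:2612.21049, 2026.

\bibitem{cotton}
S.~Cotton and O.~Maler.
Fast and flexible difference constraint propagation for DPLL(T).
In \emph{SAT}, 2006.

\bibitem{even}
S.~Even, A.~Itai, and A.~Shamir.
On the complexity of timetable and multicommodity flow problems.
\emph{SIAM Journal on Computing}, 5:691--703, 1976.

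\bibitem{fluschnik}
T.~Fluschnik.
A multistage view on 2-satisfiability.
arXiv:2011.02325, 2020.

\bibitem{gupta}
A.~Gupta and R.~Levin.
Fully-dynamic submodular cover with bounded recourse.
In \emph{FOCS}, 2020.

\bibitem{harvey}
W.~Harvey and P.~J. Stuckey.
A unit two variable per inequality integer constraint solver for constraint
logic programming.
In \emph{Australasian Computer Science Conference}, 1997.

\bibitem{hochbaum}
D.~S. Hochbaum, N.~Megiddo, J.~Naor, and A.~Tamir.
Tight bounds and 2-approximation algorithms for integer programs with two
variables per inequality.
\emph{Mathematical Programming}, 62:69--83, 1993.

\bibitem{jaffar}
J.~Jaffar, M.~J. Maher, P.~J. Stuckey, and R.~H.~C. Yap.
Beyond finite domains.
In \emph{PPCP}, 1994.

\bibitem{lahiri}
S.~K. Lahiri and M.~Musuvathi.
An efficient decision procedure for UTVPI constraints.
In \emph{FroCoS}, 2005.

\bibitem{monien}
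B.~Monien and E.~Speckenmeyer.
Solving satisfiability in less than $2^n$ steps.
\emph{Discrete Applied Mathematics}, 10:287--295, 1985.

\bibitem{rajaraman}
R.~Rajaraman and O.~Wasim.
Competitive capacitated online recoloring.
In \emph{ESA}, 2024. arXiv:2408.05370.

\bibitem{schutt}
A.~Schutt and P.~J. Stuckey.
Incremental satisfiability and implication for UTVPI constraints.
arXiv:0709.2961, 2007.

\end{thebibliography}

\end{document}
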